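# Limits of Peak Age of Information in MEC Systems: The Price of Preemption and a Converse for Causal Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge computing (MEC), a status update is first transmitted and then computed. Zhu and Gong minimized the average peak age of information (PAoI) of such a system with a preemptive and with a non-preemptive server, and found numerically that preemption can be worse. We determine how much worse it can be, and how much any other server design can gain. As in their model, there is one generate-at-will source with instantaneous feedback, and the transmission and computation times are independent i.i.d. sequences with densities and finite means. The non-preemptive source sends only when the queue is empty. Over all such distributions, the supremum of the ratio of the optimal preemptive PAoI to the optimal non-preemptive PAoI lies between 1.1289 and 1.1295. If the preemptive source must use a fixed threshold, the supremum is exactly 8/7. We then allow unlimited storage, suspension, processor sharing and discarding at the server. Provided that transmissions cannot be aborted and computation times are not known in advance, no causal scheduler improves on the best preemptive fixed threshold policy by a factor of more than 2. This factor is tight.

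## I. Introduction

Many monitoring applications send raw measurements to a nearby server, which must process them before they are useful. The timeliness of the results is commonly measured by the *Age of Information* (AoI) [2], the age of the newest delivered measurement, or by the average of its peaks [3]. In a mobile edge computing (MEC) system, the source can lower the age by transmitting one packet while the server computes another. Since both delays are random, the new packet will sometimes find the server busy.

Zhu and Gong [1] studied two responses to this event. A non-preemptive server queues the new packet, and a preemptive server drops the old one. They optimized the generation times for each server and observed that neither system always wins. This leaves a designer with two questions. How much can be lost by committing to preemption? How much could be gained by a server more sophisticated than either?

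This paper answers both questions in the worst case over the delay distributions. Committing to preemption raises the optimal average peak AoI (PAoI) by about 12.9% at worst. The largest possible gain from a more sophisticated server is a factor of 2.

### A. Related Work

The benefit of preemption depends on the service distribution. With exponential link delays and given generation times, preemptive last-generated-first-served scheduling minimizes the age process in multihop networks [4]. With gamma service times, preemption can increase the age [5]. Preemption rules that depend on the elapsed service time are analyzed for Poisson arrivals in [6].

For a generate-at-will source and one server, Champati *et al.* [7] showed that a fixed cutoff minimizes the PAoI, also under a constant request delay. That problem is related to the optimal restart problem of Luby, Sinclair and Zuckerman [8]. Li, İnce and Uysal [9] optimize sampling and preemption jointly for mean and tail measures of the age. In these works the controller determines when service is cut off. In MEC it only launches a packet, which preempts after a random delay.

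Tandems of computation and transmission with prescribed queue management are compared in [10]. The closest work is [1], which proves that a fixed threshold is optimal without preemption. With preemption, it reduces the problem to a non-convex functional optimization and solves it for exponential computation times. The model is extended to several sources in [11].

To our knowledge, none of these works bounds the ratio of the two MEC optima or compares them with unrestricted servers. The formulas of [1] give an elementary bound of 4/3 on the ratio (Section II-B), which is our starting point.

### B. Main Results

All results concern one source and independent i.i.d. delays with densities and finite means.

- The PAoI of the best preemptive fixed threshold policy is at most 8/7 times the non-preemptive optimum of [1]. The constant is sharp (Theorem 1).
- For the optimal preemptive policy, the sharp constant lies in $(1.1289,\,1.1295)$ (Theorem 2). The upper bound comes from an explicit policy, which sets the preemption probability of each packet according to the quantile of its transmission time. We determine this constant to three decimals, not exactly.
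- Every causal scheduler that cannot abort transmissions or foresee computation times has at least half the PAoI of the best preemptive fixed threshold policy. The factor is sharp even against the better of the two optimal systems of [1] (Theorem 3).

Section II gives the model. Sections III–V present the three bounds, Section VI gives the matching examples, and Section VII concludes. All proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

A source may generate a packet whenever the channel is idle. Packet $i$ occupies the channel for a time $T_i$, without interruption, and then needs $C_i$ units of work from a unit-rate server. The sequences $(T_i)$ and $(C_i)$ are independent, and each is i.i.d. The delays are positive and have densities, with finite means $t=\mathbb E[T]$ and $m=\mathbb E[C]$. Feedback is instantaneous, and the system starts empty.

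We consider three systems. The first two are those of [1].

1. *Non-preemptive system.* A packet that finds the server busy waits in a queue. The source sends only when this queue is empty.
2. *Preemptive system.* An arriving packet enters service at once, and any packet in service is dropped.
3. *Unrestricted system.* The server has unlimited storage. It may divide its capacity among received packets, suspend and resume them, and discard packets or results. A possibly randomized scheduler controls the source and the server using the whole observed past. It learns $T_i$ when packet $i$ arrives and $C_i$ when packet $i$ completes.

Only deliveries that are fresher than all earlier ones are counted. Let $D_k$ be the time of the $k$-th delivery and $A_k$ the age of the delivered packet, with $D_0=0$ and $A_0$ the initial age. The $k$-th peak is $P_k=D_k-D_{k-1}+A_{k-1}$, and the average PAoI is

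$$\liminf_{K\to\infty}\frac1K\,\mathbb E\Big[\sum_{k=1}^K P_k\Big].$$

We write $\mathcal P^{\rm wop}$, $\mathcal P^{\rm wp}$ and $\mathcal P^{\rm all}$ for its infimum in the three systems.

### B. Problem Formulation

Let $T'$ be an independent copy of $T$, representing the next transmission, and let $V=C-T'$. Define

$$S(s)=\Pr(V>s),\qquad e(\theta)=\mathbb E[\min\{\theta,C\}],\qquad w(\theta)=\int_\theta^\infty S(s)\,ds .$$

A source uses the *threshold* $\theta\in[0,\infty]$ if it sends the next packet $\theta$ time units after the current one enters service, or at its completion if that is earlier.

We use two results of [1]. By [1, Theorems 1 and 2],

$$\mathcal P^{\rm wop}=\min_{\theta\in[0,\infty]}N(\theta),\qquad N(\theta)=2t+m+e(\theta)+2w(\theta). \tag{1}$$

By [1, Theorem 3], it suffices in the preemptive system to use a threshold $\Theta=g(T)$ that depends on the packet's own transmission time. Thus $\mathcal P^{\rm wp}=\inf_g\mathcal P(g)$, where

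$$\mathcal P(g)=\frac{\mathbb E\big[T+\min\{\Theta,C\}+(T+C)\mathbf 1_\Omega\big]}{\Pr(\Omega)},\qquad \Omega=\{V\le\Theta\}. \tag{2}$$

We set $\mathcal P(g)=\infty$ if $\Pr(\Omega)=0$. Let $\mathcal P^{\rm wp}_{\rm f}$ be the infimum of (2) over constant $g$. Throughout, $\theta_0$ denotes a minimizer in (1).

Our objective is to determine the following suprema over the distributions of $T$ and $C$:

$$\rho_{\rm f}=\sup\frac{\mathcal P^{\rm wp}_{\rm f}}{\mathcal P^{\rm wop}},\qquad \rho=\sup\frac{\mathcal P^{\rm wp}}{\mathcal P^{\rm wop}},\qquad \rho_{\rm all}=\sup\frac{\mathcal P^{\rm wp}_{\rm f}}{\mathcal P^{\rm all}} .$$

**Remark.** The threshold $\infty$ gives PAoI $2(t+m)$ in both systems of [1]. Since $m\le t+e(\theta)+w(\theta)$, we also have $N(\theta)\ge t+m+\max\{t,m\}$. Hence $\rho\le\rho_{\rm f}\le 4/3$.

No bound holds in the opposite direction. Suppose $T\in[1,2]$, and $C$ is below 1 with probability $1/2$ and very large otherwise. Then the threshold 0 gives $\mathcal P^{\rm wp}\le7$, whereas $\mathcal P^{\rm wop}\ge m$ is arbitrarily large.

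As in [1], we linearize (2) by Dinkelbach's method [12]. Put

$$J_c(g)=\mathbb E\big[T+\min\{\Theta,C\}+(T+C-c)\mathbf 1_\Omega\big],\qquad \gamma(s)=\operatorname{Cov}\big(C,\mathbf 1\{V>s\}\big).$$

**Lemma 1.** *We have $\mathcal P(g)\ge c$ if and only if $J_c(g)\ge0$. Moreover, $\gamma\ge0$ and*

$$J_c(g)=2t+m-c+\mathbb E\big[e(\Theta)+(c-m-T)S(\Theta)-\gamma(\Theta)\big]. \tag{3}$$

*Proof.* See Appendix A. ∎

In (3), a preemption has the nominal cost $c-m-t$. This cost is discounted when the dropped packet has an above-average transmission or computation time.

## III. The Fixed Threshold Case

We begin with a preemptive source that ignores the observed transmission times.

**Theorem 1.** *For all distributions allowed in Section II-A,*

$$\mathcal P^{\rm wp}_{\rm f}-(t+m)\le\frac43\big(\mathcal P^{\rm wop}-(t+m)\big)\qquad\text{and}\qquad \mathcal P^{\rm wp}_{\rm f}\le\frac87\,\mathcal P^{\rm wop}.$$

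*Neither constant can be reduced. In particular, $\rho_{\rm f}=8/7$.*

*Proof.* See Appendix B. ∎

The idea is to add a guard time to the non-preemptive threshold $\theta_0$. If no guard time works well, then $V$ must often exceed $\theta_0$ by a substantial amount. The non-preemptive system pays for that excess as queueing delay.

## IV. The Optimal Preemptive Case

In this section the threshold may depend on $T$. We do not solve the non-convex problem (2). Instead, we construct one policy whose guarantee is within $0.0006$ of the best possible constant.

### A. The Quantile Threshold Policy

Let $a=0.1028$. For $p,u\in[0,1]$, define

$$h(p)=\tfrac12\big(\min\{p,0.47\}-a\big)^++0.712\,\big(\min\{p,0.47\}-0.3\big)^+,\qquad H(p)=\int_0^p h,$$

$$\varphi(p)=\min\{1,\;a+2p-H(p)\},\qquad y(u)=\min\{p\in[0,1]:\varphi(p)\ge u\}.$$

Write $\bar h=\int_0^1h$ and $\bar y=\int_0^1y$. None of these objects depends on the delay distributions. We need only the following properties.

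**Lemma 2.**

*(a) The functions $h$ and $\varphi-h$ are nondecreasing, and $\varphi(1)=1$.*

*(b) $y(u)\le h(u)$ for $0\le u\le1/2$.*

*(c) $\bar h\le\bar y\le 2a$ and $2a-\bar h\le2(2a-\bar y)$.*

*Proof.* See Appendix C. ∎

**Definition 1 (Quantile Threshold Policy).** Let $F_T$ be the distribution function of $T$. After a transmission of length $T$, the source computes $U=F_T(T)$ and $Y=y(U)$. If $Y=0$ or $\theta_0=\infty$, it uses $\Theta=\infty$. Otherwise it uses

$$\Theta=\min\{s\ge\theta_0:\ S(s)\le Y\}.$$

Thus the fastest 10.28% of the packets are never preempted. Slower packets are exposed to a risk that is nondecreasing in their quantile.

### B. The Performance of the Quantile Threshold Policy

Suppose that $\theta_0<\infty$, and let $q=S(\theta_0)$. The right derivative of $N$ at $\theta_0$ is $\Pr(C>\theta_0)-2q$. It is nonnegative, so $q\le1/2$.

Since $S$ is continuous, the conditional preemption probability of a packet is

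$$R=S(\Theta)=\min\{Y,q\}.$$

Put $\delta=\bar y-\mathbb E[R]\ge0$. The main step is to bound the two discounts in (3) jointly.

**Lemma 3.** *If $\theta_0<\infty$, the quantile threshold policy satisfies*

$$\operatorname{Cov}(T,R)+\delta t+\mathbb E[\gamma(\Theta)]\ \ge\ \int_{\theta_0}^\infty\big[\bar h\,S(s)-H(S(s))\big]\,ds. \tag{4}$$

*Proof.* See Appendix D. ∎

Collisions at the server come from the variability of $V=C-T'$. If this variability is due to $C$, preemption removes slow computations automatically. If it is due to the channel, the policy can direct the preemptions at stale packets. Lemma 3 guarantees a discount that depends only on the law of $V$, however the variability is divided.

**Theorem 2.** *For all distributions allowed in Section II-A, the quantile threshold policy $g$ satisfies*

$$\mathcal P^{\rm wp}\le\mathcal P(g)\le\frac{1-a}{1-2a}\,\mathcal P^{\rm wop}=\frac{2243}{1986}\,\mathcal P^{\rm wop}.$$

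*Furthermore, $1.1289<\rho<1.1295$.*

*Proof.* See Appendix E. ∎

Since $\rho<\rho_{\rm f}$, using the observed transmission time strictly improves the worst-case guarantee.

## V. The Unrestricted Server Case

We now bound the PAoI of every causal scheduler from below. Let $\kappa=\mathcal P^{\rm wp}_{\rm f}/2$. Suppose that a delivery at age $A$ earns $2(\kappa-A)^+$ and that each unit of computation costs 1. The expected net reward from a packet with transmission time $x$ is then at most

$$G(x)=\sup_{\theta\ge0}\Big\{2\,\mathbb E\big[(\kappa-x-C)^+\mathbf 1\{C\le\theta\}\big]-e(\theta)\Big\}.$$

**Lemma 4.** $\mathbb E[G(T)]\le t+\mathbb E[(T-\kappa)^+]$.

*Proof.* See Appendix F. ∎

Both terms on the right represent time that no scheduler can recover. The first is the channel time of a packet. The second is time during which every packet at the server is already older than $\kappa$. Adding the time budgets of the channel and the server gives the converse.

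**Theorem 3.** *For all distributions allowed in Section II-A, the unrestricted system defined there satisfies*

$$\mathcal P^{\rm all}\ge\tfrac12\,\mathcal P^{\rm wp}_{\rm f}.$$

*Moreover,*

$$\rho_{\rm all}=\sup\frac{\min\{\mathcal P^{\rm wp},\mathcal P^{\rm wop}\}}{\mathcal P^{\rm all}}=2 .$$

*Proof.* See Appendix G. ∎

The preemptive fixed threshold policy was proposed in [1] as a heuristic. By Theorem 3, it is a 2-approximation for problem (2), and even for the unrestricted problem.

## VI. Numerical Examples

Three examples supply the lower bounds on the ratios. All values are derived analytically. Let $U,\xi,\xi'$ be independent and uniform on $(0,1)$.

*Example 1.* Let $C=5/8$ and $T=\min\{U,1/2\}$, so that $t+m=1$.

*Example 2.* Let $C=0.744472$ and $T=Q(U)$, where

$$Q(p)=\min\{p,r\}+\lambda^2-\big((\lambda-p)^+\big)^2,\qquad r=0.46,\quad\lambda=0.18 .$$

*Example 3.* Let $C=\varepsilon\xi'$ and $T=\varepsilon(1+\xi)+B/\varepsilon$, where $B$ is an independent Bernoulli variable with mean $\varepsilon\in(0,1)$.

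The first two examples have atoms. To bring them into the model, we replace $T$ by $T+\varepsilon\xi$ and $C$ by $C+\varepsilon\xi'$.

**Proposition 1.** *The following bounds hold up to terms that vanish as $\varepsilon\to0$.*

| Example | Lower bound | Upper bound | Ratio |
|---|---|---|---|
| 1 | $\mathcal P^{\rm wp}_{\rm f}\ge2$ | $\mathcal P^{\rm wop}\le7/4$ | $8/7$ |
| 2 | $\mathcal P^{\rm wp}\ge2.236872$ | $\mathcal P^{\rm wop}\le1.981344$ | $1.12896\ldots$ |
| 3 | $\min\{\mathcal P^{\rm wp},\mathcal P^{\rm wop}\}\ge2$ | $\mathcal P^{\rm all}\le1$ | $2$ |

*Proof.* See Appendix H. ∎

In Examples 1 and 2, about half of the packets arrive earlier than a nominal delay. A queue absorbs an early arrival cheaply, whereas preemption destroys a partly finished computation. In Example 3, the gain comes from discarding rare stale packets, which neither system of [1] can do there.

## VII. Conclusions

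For a single source with independent i.i.d. delays having densities and finite means, we have quantified the comparison begun in [1]. The worst-case price of preemption is $8/7$ under fixed thresholds, and $1.129$ to three decimals under optimal control. The price of non-preemption is unbounded. If transmissions cannot be aborted and computation times are unknown in advance, no server design improves on the best preemptive fixed threshold by a factor of more than 2, and this factor is sharp. The exact value of $\rho$ remains open.

## Appendix

We use three standard facts. See [13] for the first two.

- **(F1)** Chebyshev's inequality: if $X$ is integrable and $f$ is bounded and nondecreasing, then $\operatorname{Cov}(X,f(X))\ge0$.
- **(F2)** Rearrangement: if $W$ is uniform on $(0,1)$, $f$ is bounded and nondecreasing, and $\Pr(E)=1-p$, then $\mathbb E[f(W)\mathbf 1_E]\le\int_p^1f$.
- **(F3)** If $X$ is integrable and $Z$ is bounded, then $\operatorname{Cov}(X,Z)=\int_{\mathbb R}\operatorname{Cov}(\mathbf 1\{X>s\},Z)\,ds$. This form of Hoeffding's identity follows from Fubini's theorem.

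### A. Proof of Lemma 1

The first claim is a rearrangement of (2). Since $(T,\Theta)$ is independent of $(C,V)$,

$$\mathbb E\big[(c-T-C)\mathbf 1\{V>\Theta\}\mid T,\Theta\big]=(c-m-T)S(\Theta)-\gamma(\Theta).$$

Substituting $\mathbf 1_\Omega=1-\mathbf 1\{V>\Theta\}$ into $J_c$ gives (3). Finally, $\Pr(V>s\mid C)$ is nondecreasing in $C$, so $\gamma(s)\ge0$ by (F1).

This argument does not use densities. It also allows $\Theta$ to depend on additional independent randomness. ∎

### B. Proof of Theorem 1

Let $c=\mathcal P^{\rm wp}_{\rm f}$, $b=c-t-m$ and $z=t+e(\theta_0)$. By (1),

$$\mathcal P^{\rm wop}=t+m+z+2w(\theta_0).$$

The threshold $\infty$ gives $b\le t+m$, or equivalently $b\le c/2$.

If $b\le z$, then $c\le\mathcal P^{\rm wop}$ and both inequalities hold. This covers the case $\theta_0=\infty$.

Otherwise, apply Lemma 1 to the fixed threshold $\theta_0+s$, where $s\ge0$. Using $e(\theta_0+s)\le e(\theta_0)+s$ and $\gamma\ge0$, we get

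$$b\,S(\theta_0+s)\ge b-z-s .$$

Integrating over $0\le s\le b-z$ gives $2w(\theta_0)\ge(b-z)^2/b$. Therefore

$$\mathcal P^{\rm wop}-t-m\ \ge\ z+\frac{(b-z)^2}{b}=\frac{3b}4+\frac{(z-b/2)^2}{b}\ \ge\ \frac{3b}4 .$$

This is the first inequality. It implies $\mathcal P^{\rm wop}\ge c-b/4\ge7c/8$, which is the second. By Proposition 1, Example 1 approaches both constants. ∎

### C. Proof of Lemma 2

Direct evaluation gives

$$h(0.47)=0.30464,\qquad H(0.47)=0.04399736,\qquad\varphi(0.47)=0.99880264 .$$

*(a)* The function $h$ is nondecreasing, with slope at most $1.212$. On $[0,0.47]$ we have $\varphi'=2-h>1.69$. On $[0.47,1]$, $h$ is constant and $\varphi$ is nondecreasing. Also $a+2-H(1)>1$, so $\varphi(1)=1$.

*(b)* We must show that $\varphi(h(u))\ge u$. For $u\le a$, this holds because $\varphi(0)=a$. For $a\le u\le0.47$,

$$\varphi(h(u))=u+1.424\,(u-0.3)^+-H(h(u)).$$

The last term vanishes for $u\le0.3$, since $h(0.3)<a$. Beyond $0.3$ its slope is at most $0.30464\cdot1.212<0.37$. Thus $\varphi(h(u))\ge u+(u-0.3)^+$. In particular $\varphi(h(0.47))\ge0.64$, which also covers $0.47\le u\le1/2$.

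*(c)* We have $\bar h=H(0.47)+0.53\,h(0.47)=0.20545656$. Since $\bar y=\int_0^1(1-\varphi)$,

$$\bar y=0.8972\cdot0.47-0.47^2+\frac{0.3672^3}{12}+\frac{0.712\cdot0.17^3}{6}+\frac{0.00119736^2}{2\cdot1.69536}.$$

Hence $0.205493<\bar y<0.205494$. With $2a=0.2056$, we obtain $\bar h<\bar y<2a$ and

$$2a-\bar h<0.000144<0.000212<2(2a-\bar y).\qquad∎$$

### D. Proof of Lemma 3

Let $W=S(V)$. This variable is uniform on $(0,1)$ and is a nonincreasing function of $V$. For each $s$, the events $\{V>s\}$ and $\{W<S(s)\}$ agree almost surely.

Let $h_q$ equal $h$ on $[0,q)$ and the constant $\frac1{1-q}\int_q^1h$ on $[q,1]$. Then $h_q$ is nondecreasing and has integral $\bar h$. Define

$$\Lambda(p)=\int_0^p(\bar h-h_q).$$

This function is concave and vanishes at 0 and 1, so it is nonnegative. It equals $\bar hp-H(p)$ on $[0,q]$ and is linear on $[q,1]$.

**Step 1: Splitting the variability.** We have $\operatorname{Cov}(\mathbf 1\{V>s\},h_q(W))=-\Lambda(S(s))$. Since $S(s)\le q$ for $s\ge\theta_0$, (F3) gives

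$$\int_{\theta_0}^\infty\big[\bar hS(s)-H(S(s))\big]ds\le\int_{\mathbb R}\Lambda(S(s))\,ds=\operatorname{Cov}(T',h_q(W))-\operatorname{Cov}(C,h_q(W)). \tag{5}$$

**Step 2: The computation term.** The distribution function of $Y$ is $\varphi$. Hence the distribution function $F_R$ of $R$ equals $\varphi$ on $[0,q)$ and 1 on $[q,1]$. As $R$ is independent of $(C,W)$,

$$\mathbb E[\gamma(\Theta)]=\mathbb E\big[(C-m)\mathbf 1\{W<R\}\big]=-\operatorname{Cov}(C,F_R(W)).$$

The function $F_R-h_q$ equals $\varphi-h$ on $[0,q)$. On $[q,1]$ it is a constant that is at least $1-h(1)=\varphi(1)-h(1)$. By Lemma 2(a), it is therefore nondecreasing.

It follows that $\mathbb E[(F_R-h_q)(W)\mid C]$ is nonincreasing in $C$. By (F1), its covariance with $C$ is nonpositive, so

$$-\operatorname{Cov}(C,h_q(W))\le\mathbb E[\gamma(\Theta)]. \tag{6}$$

**Step 3: The transmission term.** Define

$$L(p)=\operatorname{Cov}(\mathbf 1\{U>p\},R)+\delta(1-p)=\int_0^p\big(\mathbb E[R]-\min\{y(u),q\}\big)du+\delta(1-p).$$

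This function is concave, and $L(1)=0$. For $p\le q\le1/2$, parts (b) and (c) of Lemma 2 give

$$L(p)\ge(\bar y-\delta)p-H(p)+\delta(1-p)\ge\Lambda(p)+\delta(1-2p)\ge\Lambda(p).$$

Since $\Lambda$ is linear on $[q,1]$ and $\Lambda(1)=0$, concavity extends the inequality $L\ge\Lambda$ to all of $[0,1]$.

Now fix $x\ge0$ and put $p=F_T(x)$. By (F2),

$$\operatorname{Cov}(\mathbf 1\{T'>x\},h_q(W))\le\int_p^1(h_q-\bar h)=\Lambda(p)\le L(p).$$

Moreover, $L(p)=\operatorname{Cov}(\mathbf 1\{T>x\},R)+\delta\Pr(T>x)$. Integrating over $x\ge0$ and using (F3), we obtain

$$\operatorname{Cov}(T',h_q(W))\le\operatorname{Cov}(T,R)+\delta t. \tag{7}$$

Inequalities (5)–(7) prove (4). ∎

### E. Proof of Theorem 2

If $\theta_0=\infty$, then $\mathcal P(g)=2(t+m)=\mathcal P^{\rm wop}$. Suppose that $\theta_0<\infty$, and write $e_0=e(\theta_0)$ and $w_0=w(\theta_0)$.

Let $c=\mathcal P(g)$, which is finite because $\Pr(\Omega)\ge1-q\ge1/2$. Let $b=c-t-m$. We may assume that $c>\mathcal P^{\rm wop}$. By (1), this gives $b\ge t$ and $b\ge2w_0$.

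We first bound the cost of waiting. We have $\Pr(\Theta=\infty)=a$. For $s\ge\theta_0$,

$$\Pr(s<\Theta<\infty)=\Pr(0<Y<S(s))=\varphi(S(s))-a\le2S(s)-H(S(s)).$$

Since $e(\Theta)\le e_0+\Theta-\theta_0$ when $\Theta$ is finite,

$$\mathbb E[e(\Theta)]\le am+(1-a)e_0+\int_{\theta_0}^\infty\big[2S(s)-H(S(s))\big]ds. \tag{8}$$

Next we bound the cost of preemption. Because $b\ge t$,

$$\mathbb E[(c-m-T)R]=b(\bar y-\delta)-\operatorname{Cov}(T,R)\le b\bar y-\delta t-\operatorname{Cov}(T,R). \tag{9}$$

Insert (8) and (9) into the equation $J_c(g)=0$, written as in (3), and apply Lemma 3. The terms containing $H$ cancel, leaving

$$c\le2t+(1+a)m+(1-a)e_0+(2-\bar h)w_0+b\bar y .$$

Lemma 2(c) and $b\ge2w_0$ give $(2a-\bar h)w_0\le(2a-\bar y)b$. Thus the last two terms total at most $2(1-a)w_0+2ab$. Substituting $b=c-t-m$ yields

$$(1-2a)c\le(1-a)(2t+m+e_0+2w_0)=(1-a)\,\mathcal P^{\rm wop}.$$

Hence $\rho\le2243/1986<1.1295$. By Proposition 1, Example 2 gives $\rho>1.1289$. ∎

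### F. Proof of Lemma 4

Under a fixed threshold, $T$ is independent of $\Omega$, so (2) is at least $2t$. Hence $\kappa\ge t$. In this proof, put

$$u=\mathbb E[\min\{T,\kappa\}]\in(0,t],\qquad\ell=2t-u=t+\mathbb E[(T-\kappa)^+].$$

Let $\alpha=(1-x/\kappa)^+$. Then $(\kappa-x-C)^+\le\alpha(\kappa-C)^+$ and $e(\theta)\ge\alpha e(\theta)$, so $G(x)\le\alpha G(0)$. It therefore suffices to prove

$$(1-u/\kappa)\,G(0)\le\ell. \tag{10}$$

Thresholds above $\kappa$ only add cost. Thus $G(0)=\sup_{0\le\theta\le\kappa}G_\theta$, where

$$G_\theta=2\,\mathbb E[(\kappa-C)\mathbf 1\{C\le\theta\}]-e(\theta).$$

Fix $\theta\le\kappa$, and let $d=(\theta+t-\kappa)^+$ and $\chi=d\Pr(C>\theta)$. Both lie in $[0,t]$. By Lemma 1, $J_{2\kappa}\ge0$ for the fixed threshold $\theta$. This rearranges to

$$G_\theta\le t+\mathbb E[(t-C)\mathbf 1\{C\le\theta\}]+\mathbb E[(t+C-2\kappa)\mathbf 1\{\theta<C\le\theta+T'\}].$$

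On the last event,

$$t+C-2\kappa\le(T'-\kappa+d)^+\le(T'-\kappa)^++\frac d\kappa\min\{T',\kappa\},$$

where the second step uses $d\le\kappa$. By independence, the last expectation is at most $(t-u+du/\kappa)\Pr(C>\theta)$. Therefore

$$G_\theta\le\ell+\mathbb E[(u-C)\mathbf 1\{C\le\theta\}]+\frac{u\chi}{\kappa}. \tag{11}$$

*Case 1: $\kappa\le2t$.* Since $d\le\kappa$, (11) gives $G_\theta\le\ell+u=2t$. Then $(1-u/\kappa)\,2t\le2t-u$, which proves (10).

*Case 2: $\kappa>2t$.* Let $\eta=\mathbb E[(u-C)^+]$. At $\theta=u$ we have $d=0$ and $e(u)=u-\eta$, so (11) becomes

$$(\kappa-u)\Pr(C\le u)+\eta\le t .$$

As $\Pr(C\le u)\ge\eta/u$, this gives $\eta\le ut/\kappa$. Put $M_0=\ell+ut/\kappa$. By (11), $G_\theta\le M_0$ for all $\theta\le\kappa-t$.

For $\kappa-t<\theta\le\kappa$, let $\nu=\Pr(\kappa-t<C\le\theta)$. Inequality (11) gives

$$G_\theta\le M_0-(\kappa-2t)\nu+\frac{u\chi}\kappa .$$

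A direct comparison with $G_{\kappa-t}$ gives

$$G_\theta\le M_0+2t\nu-\chi .$$

Averaging these bounds with weights $2t/\kappa$ and $1-2t/\kappa$ eliminates $\nu$. Using $u\le t$, we find

$$G_\theta\le M_0+\frac\chi\kappa\Big[\frac{2tu}\kappa-(\kappa-2t)\Big]\le M_0+\frac{\chi u}{\kappa t}\Big[\frac{2t^2}\kappa-(\kappa-2t)\Big].$$

The last bracket is at most $t^2/(\kappa-t)$, because

$$\frac{2t^2}{\kappa}-\frac{t^2}{\kappa-t}=\frac{t^2(\kappa-2t)}{\kappa(\kappa-t)}\le\kappa-2t .$$

Since $\chi\le t$, we conclude that

$$G(0)\le M_0+\frac{ut^2}{\kappa(\kappa-t)}=\ell+\frac{ut}{\kappa-t}.$$

Finally, $\frac{t(\kappa-u)}{\kappa-t}=t+\frac{t(t-u)}{\kappa-t}\le\ell$. Hence $G(0)\le\ell+\frac{u\ell}{\kappa-u}$, which is (10). ∎

### G. Proof of Theorem 3

Fix a scheduler and an integer $K$, and write $D=D_K$. By the definition of the peaks,

$$\sum_{k=1}^{K+1}P_k\ge D+\sum_{k=1}^KA_k. \tag{12}$$

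We may assume that the left side has finite expectation.

Let $I_i$ indicate that packet $i$ is generated before $D$, and let $n=\sum_iI_i$. By causality, $I_i$ is independent of $(T_i,C_i)$. Let $X_i$ be the work given to packet $i$ up to time $D$ while its age is at most $\kappa$. Thus $X_i=0$ if $I_i=0$. As before, put $\ell=t+\mathbb E[(T-\kappa)^+]$.

**Step 1: The reward per packet.** We reduce the adaptive schedule to one cutoff per packet, an idea from the analysis of restarts [8]. Fix the scheduler's random seed and all delays other than $C_i$. Let $\Theta_i$ be the value that $X_i$ would take if packet $i$ never completed.

The actual run agrees with this hypothetical run until packet $i$ has received $C_i$ units of work. Hence $X_i=\min\{\Theta_i,C_i\}$, and $(I_i,T_i,\Theta_i)$ is independent of $C_i$.

If packet $i$ is delivered by time $D$ at an age below $\kappa$, then $X_i=C_i$. Its age at delivery is also at least $T_i+C_i$. Therefore

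$$\sum_{k=1}^K(\kappa-A_k)\le\sum_iI_i(\kappa-T_i-C_i)^+\mathbf 1\{C_i\le\Theta_i\}.$$

Conditioning on $(I_i,T_i,\Theta_i)$ and applying Lemma 4, we get

$$2\,\mathbb E\sum_{k=1}^K(\kappa-A_k)\le\mathbb E\sum_iX_i+\sum_i\mathbb E[I_iG(T_i)]\le\mathbb E\sum_iX_i+\ell\,\mathbb E[n]. \tag{13}$$

**Step 2: The time budgets.** Fix $M\ge\kappa$. Put $\tilde T_i=\min\{T_i,M\}$ and $\sigma=\mathbb E[(T-M)^+]<t$. Transmissions do not overlap, and at most one is in progress at time $D$. Hence

$$\sum_iI_i\tilde T_i\le D+M. \tag{14}$$

Once a transmission has lasted longer than $\kappa$, every packet at the server is older than $\kappa$. No work is counted in any $X_i$ for the rest of that transmission. Hence

$$\sum_iX_i+\sum_iI_i(\tilde T_i-\kappa)^+\le D+M. \tag{15}$$

Taking expectations in (14), and in the sum of (14) and (15), gives

$$(t-\sigma)\,\mathbb E[n]\le\mathbb E[D]+M,\qquad\mathbb E\sum_iX_i+(\ell-2\sigma)\,\mathbb E[n]\le2(\mathbb E[D]+M).$$

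The right side of (13) is therefore at most $\frac{2t}{t-\sigma}(\mathbb E[D]+M)$. Together with (12), this yields

$$\kappa K\le\frac t{t-\sigma}\Big(\mathbb E\sum_{k=1}^{K+1}P_k+M\Big).$$

Divide by $K$ and let $K\to\infty$. Then let $M\to\infty$, so that $\sigma\to0$. This proves $\mathcal P^{\rm all}\ge\kappa$.

Both suprema in the theorem are thus at most 2. By Proposition 1, Example 3 shows that both equal 2. ∎

### H. Proof of Proposition 1

First consider Examples 1 and 2 before smoothing. In both, $C$ is constant and exceeds the largest value $T_{\max}$ of $T$. By (1),

$$N(C-T_{\max})=2t+C+(C-T_{\max})+2(T_{\max}-t)=2C+T_{\max}.$$

This equals $7/4$ in Example 1. In Example 2, $T_{\max}=r+\lambda^2=0.4924$, and it equals $1.981344$.

With $v=(C-\Theta)^+$ and $F_-(v)=\Pr(T'<v)$, identity (3) becomes

$$J_c=2t+2C-c-\mathbb E\big[v-(c-C-T)F_-(v)\big]. \tag{16}$$

*Example 1.* Take $c=2$. For a fixed threshold, (16) equals $F_-(v)-v$. This is zero for $v\le1/2$, and is $1-v>0$ for $1/2<v\le5/8$. Thus $J_c\ge0$ for every fixed threshold.

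*Example 2.* Take $c=2.236872$, so that $c-C=1+T_{\max}$. Then

$$c-C-T\ge1+(r-U)^+.$$

Also $t=r-r^2/2+\lambda^2-\lambda^3/3=0.384656$, so $2t+2C-c=0.021384$.

If $v>T_{\max}$, the bracket in (16) is at most $C-1<0$. Otherwise $v=Q(p)$ for some $p\in[0,r]$, and $F_-(v)=p$. The bracket is then at most

$$\lambda^2-\big((\lambda-p)^+\big)^2-p\,(r-U)^+\ \le\ \Big(\big(\lambda-\tfrac12(r-U)^+\big)^+\Big)^2 .$$

To see this inequality, note that the left side is nonincreasing for $p\ge\lambda$, and complete the square for $p\le\lambda$.

Since $2\lambda\le r$, the right side has expectation

$$\lambda^2(1-r)+\tfrac23\lambda^3=0.021384 .$$

Thus $J_c\ge0$. The bound on the bracket holds for every $v$, so it also covers thresholds that use additional independent randomness.

*Smoothing.* Mark the smoothed variables with a subscript $\varepsilon$. For any threshold $\Theta=g(T_\varepsilon)$,

$$J_c^\varepsilon=2t_\varepsilon+m_\varepsilon-c+\mathbb E\big[\min\{\Theta,C_\varepsilon\}+(c-T_\varepsilon-C_\varepsilon)\mathbf 1\{C_\varepsilon>\Theta+T'_\varepsilon\}\big].$$

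We compare this with the unsmoothed system under the threshold $\Theta+\varepsilon$:

- $2t_\varepsilon+m_\varepsilon\ge2t+m$;
- $\min\{\Theta,C_\varepsilon\}\ge\min\{\Theta+\varepsilon,C\}-\varepsilon$;
- $c-T_\varepsilon-C_\varepsilon\ge(c-T-C)-2\varepsilon$, where $c-T-C\ge0$;
- the event $\{C_\varepsilon>\Theta+T'_\varepsilon\}$ contains $\{C>\Theta+\varepsilon+T'\}$.

Hence $J_c^\varepsilon\ge-3\varepsilon$, for every fixed threshold in Example 1 and for every $g$ in Example 2. The numerator of (2) is at least $t$, so each such policy has PAoI at least $c/(1+3\varepsilon/t)$. Smoothing changes $N(C-T_{\max})$ by $O(\varepsilon)$. This proves the first two rows.

*Example 3.* Here $C<T'$ almost surely, so no packet is ever preempted. By (1) and (2), both $\mathcal P^{\rm wop}$ and $\mathcal P^{\rm wp}$ are at least $2t$, where $t=1+3\varepsilon/2$.

An unrestricted scheduler can transmit continuously, discard the packets with $B=1$, and compute the others on arrival. The mean time between deliveries is $t/(1-\varepsilon)$, and each delivered packet has age at most $3\varepsilon$. Thus

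$$\mathcal P^{\rm all}\le\frac{t}{1-\varepsilon}+3\varepsilon,$$

which tends to 1 as $\varepsilon\to0$. ∎

## References

[1] J. Zhu and J. Gong, "Optimizing peak age of information in MEC systems: Computing preemption and non-preemption," arXiv:2404.02700, 2024.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[4] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," arXiv:1712.10061, 2017.

[5] E. Najm and R. Nasser, "Age of information: The gamma awakening," in *Proc. IEEE ISIT*, 2016.

[6] N. Akar, M. Moltafet, S. Ulukus, M. Codreanu, and R. D. Yates, "Squeezing the most out of preemption for AoI minimization: Single-source case," arXiv:2607.19216, 2026.

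[7] J. P. Champati, R. R. Avula, T. J. Oechtering, and J. Gross, "Minimum achievable peak age of information under service preemptions and request delay," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021. See also arXiv:2001.06831.

[8] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, no. 4, 1993.

[9] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[10] P. Zou, O. Ozel, and S. Subramaniam, "Optimizing information freshness through computation-transmission tradeoff and queue management in edge computing," arXiv:1912.02692, 2019.

[11] J. Zhu and J. Gong, "Multi-source peak age of information optimization in mobile edge computing systems," arXiv:2508.14328, 2025.

[12] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, no. 7, 1967.

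[13] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
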